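\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,epigraph,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\ii}{\mathrm{i}}

\title{Tie-breakers and the inadmissibility\\ of the randomized Wilcoxon test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that, for all sufficiently large sample sizes, the random number in the
randomized Wilcoxon p-value can be replaced by a tie-breaker that is computed
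almost entirely from the ranks and does better. The p-value remains exactly
uniform under the null hypothesis and becomes stochastically smaller under every
alternative at once. Consequently, apart from extreme levels, the Wilcoxon test
is inadmissible whenever it has to randomize. The randomized runs test, in
contrast, is admissible among rank tests.
\end{abstract}

\setlength{\epigraphwidth}{0.7\textwidth}

\epigraph{\ldots whenever there is a randomized way of doing something, then
there is a nonrandomized way that delivers better performance but requires more
thought.}{Edwin T. Jaynes, 2003}

\epigraph{Any one who considers arithmetical methods of producing random digits
is, of course, in a state of sin.}{John von Neumann, 1951}

\section{Introduction}

Let $x_1,\dots,x_m$ and $y_1,\dots,y_n$ be independent samples from continuous
distributions $F$ and $G$, and let $U$ be the number of pairs $(i,j)$ with
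$y_j<x_i$. Up to an additive constant, $U$ is Wilcoxon's rank sum
\cite{Wilcoxon,MW}. If its observed value is $u$, the randomized p-value for the
hypothesis $F=G$ is
\begin{equation}\label{eq:p}
  \P_0[U<u]+r\,\P_0[U=u],
\end{equation}
where $\P_0$ is the null distribution and $r$ is an independent uniform random
number in $[0,1]$. We will refer to $r$ as the \emph{coin}.

Gurevich and Vovk \cite[Sections 5 and 6]{GV} read \eqref{eq:p} as the ordinary
p-value of the lexicographically ordered pair $(U,r)$. They propose to fill the
second coordinate with further statistics of the data instead, such as the sum of
normal scores. Under the null hypothesis the coin is already perfect, so a rival
can only surpass it in power. Can the data break ties better than the coin
against all alternatives simultaneously? And do the proposed rank statistics
achieve this?

The first question has a positive answer (Theorem~\ref{thm:main}). For all
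sufficiently large $m$ and $n$ there is a tie-breaker $V$ that can be substituted
for $r$ in \eqref{eq:p} with the following effect. The p-value is still exactly
uniform when $F=G$. For every pair $(F,G)$ and every level, the probability of
rejection does not decrease. It increases strictly if $F\ne G$ have the same null
sets, unless the level is extreme or requires no tie-breaking. When the samples
have comparable sizes, the coin is still consulted only on an event of
exponentially small null probability.

The second question has a negative answer (Proposition~\ref{prop:linear}).
Breaking ties by linear rank statistics always loses to the coin against some
stochastically ordered alternative.

Whether Wilcoxon's test is admissible is an old problem, usually attributed to
Lehmann; see Appendix~\ref{app:history}. Our theorem settles it, negatively, for
the test of exact size $\alpha$ at all but finitely many $\alpha$, outside two
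tiny end intervals. The dominating test is itself a rank test, and it works for
one-sided and two-sided alternatives alike. The result is qualitative: our
threshold for the sample sizes is very large, and the gain in power cannot exceed
the probability of a tie.

Some restriction on the sample sizes is needed.

\begin{example}
Let $m=n=2$. The value $U=2$ arises from two orderings of the pooled sample,
$xyyx$ and $yxxy$. If $F$ puts half of its mass below the support of $G$ and half
above it, the first ordering has probability $1/2$ and the second is impossible.
Exchanging $F$ and $G$ reverses the situation. A tie-breaker that favours either
ordering therefore loses to the coin somewhere.\hfill$\triangleleft$
\end{example}

Our tie-breaker looks at blocks of four neighbouring observations, two from each
sample. Such a block alternates ($xyxy$ or $yxyx$) with probability $1/3$ under
the null hypothesis, and with probability at most $1/3$ under any alternative.
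The difficulty is that a tie-breaker has to work conditionally on $U$, and
conditioning distorts the law of each block by an unknown exponential factor. The
key fact, Lemma~\ref{lem:key}, is that the bound $1/3$ survives every such
distortion.

\section{Tie-breakers}

Put $N=m+n$. The \emph{word} of the data is the sequence
$w\in\{x,y\}^N$ obtained by sorting the observations and recording the sample to
which each belongs. Writing $F_x=F$ and $F_y=G$, we have
\begin{equation}\label{eq:word}
  \P_{F,G}(w)=m!\,n!\int_{z_1<\dots<z_N}dF_{w_1}(z_1)\cdots dF_{w_N}(z_N).
\end{equation}
Under $\P_0$ all $\binom Nm$ words are equally likely. We use the same symbols
for the joint distributions of the word and the coin. All distributions $F,G$ are
continuous, and we call them \emph{equivalent} if they have the same null sets.

\begin{definition}
A \emph{tie-breaker} is a measurable function $V(w,r)$ with values in $[0,1]$
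that, under $\P_0$, is uniformly distributed and independent of $U$. It is
\emph{at least as good as the coin} if
\begin{equation}\label{eq:beat}
  \P_{F,G}[V\le\gamma,\ U=u]\ge\gamma\,\P_{F,G}[U=u]
\end{equation}
for all $F$, $G$, $u$, and $\gamma\in[0,1]$.
\end{definition}

For any tie-breaker, the p-value of the lexicographic pair $(U,V)$ is
\eqref{eq:p} with $V$ in place of $r$, and it is uniform under $\P_0$. A level
$\alpha\in(0,1)$ is \emph{natural} if it has the form $\P_0[U\le u]$. Any other
level can be written uniquely as
\[
  \alpha=\P_0[U<u]+\gamma\,\P_0[U=u],\qquad 0<\gamma<1,
\]
and then $u$ is its \emph{critical value}. The p-value is at most $\alpha$ if
$U<u$, or if $U=u$ and $V\le\gamma$. Thus \eqref{eq:beat} says that the new
p-value is stochastically no larger than the randomized one, whatever $F$ and $G$
are.

A \emph{rank test} is a function from words to $[0,1]$, giving the probability of
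rejection. A test is \emph{inadmissible} against a class of alternatives if some
other test has no greater size, has at least the same power against every
alternative in the class, and has greater power against one of them.

\section{Blocks}

\subsection{Block laws}

A \emph{block} is a word with two letters $x$ and two letters $y$. Its
\emph{height} is the number of pairs in which an $x$ precedes a $y$, minus $2$:
\[
\begin{array}{c|cccccc}
  \text{block} & xxyy & xyxy & xyyx & yxxy & yxyx & yyxx\\ \hline
  \text{height} & 2 & 1 & 0 & 0 & -1 & -2
\end{array}
\]
The alternating blocks are those of odd height.

\begin{definition}
The \emph{block law} of $(F,G)$ is the distribution $\mu$ on $\{-2,\dots,2\}$ of
the height of the word formed by two observations from $F$ and two from $G$. For
$F=G$ it is $\mu_0=(1,1,2,1,1)/6$.
\end{definition}

For a law $\nu$ and a function $\ell$ we write $\nu\ell=\sum_j\nu(j)\ell(j)$ and
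$\nu(\odd)=\nu(1)+\nu(-1)$. Differences of laws are measured in the $\ell^1$ norm
$\|\cdot\|$. Define even functions $k_1,k_2$ by
\[
\begin{array}{c|ccc}
  |j| & 0 & 1 & 2\\ \hline
  k_1(j) & 1 & -2 & 1\\
  k_2(j) & -1 & 0 & 1
\end{array}
\]
so that $\nu k_1=1-3\nu(\odd)$ and $\mu_0k_1=\mu_0k_2=0$. Together with the
constants, $k_1$ and $k_2$ span the even functions.

Given $(F,G)$, let $G^{-1}$ be the quantile function of $G$ and put
\[
  H(t)=F(G^{-1}(t)),\qquad f(t)=H(t)-t,\qquad
  p=\int_0^1H,\qquad \bar p=1-p,\qquad \delta=p-\bar p.
\]
The function $f$ vanishes almost everywhere only if $F=G$. The following formulas
are classical in substance; the identity for $\mu(2)+\mu(-2)$ in the proof is
the one behind Lehmann's unbiased two-sample test \cite{Lehmann51}.

\begin{lemma}\label{lem:block}
Every block law satisfies
\begin{equation}\label{eq:law}
\begin{gathered}
  \mu(2)=2\int_0^1H^2(1-t)\,dt,\qquad \mu(-2)=2\int_0^1(1-H)^2t\,dt,\\
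  \mu(1)=2\bigl(p^2-\mu(2)\bigr),\qquad \mu(-1)=2\bigl(\bar p^2-\mu(-2)\bigr),\\
  \mu(0)=2p\bar p-\mu(\odd)/2 .
\end{gathered}
\end{equation}
Moreover, $\|\mu-\mu_0\|=O(\|f\|_2)$,
\begin{equation}\label{eq:kernels}
  \mu k_1=12\|f\|_2^2-3\delta^2\ge0,\qquad \mu k_2=\delta^2,
\end{equation}
and
\begin{equation}\label{eq:cs}
  \mu(\pm1)^2\le4\mu(0)\mu(\pm2),\qquad \mu(0)^2\le16\mu(2)\mu(-2).
\end{equation}
\end{lemma}

\begin{proof}
Represent the two observations from $G$ as $G^{-1}(t_1)$ and $G^{-1}(t_2)$, where
$t_1<t_2$ are the order statistics of two uniform variables. An observation from
$F$ falls into the three resulting gaps with probabilities $X=H(t_1)$,
$Y=H(t_2)-H(t_1)$, and $Z=1-H(t_2)$. The six blocks, in the order of the table,
have probabilities
\[
  \E X^2,\quad 2\E XY,\quad 2\E XZ,\quad \E Y^2,\quad 2\E YZ,\quad \E Z^2 .
\]
Since $\E X(X+Y)=p^2$ and $\E Z(Z+Y)=\bar p^2$, this gives \eqref{eq:law}. The
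bound on $\|\mu-\mu_0\|$ follows, as $H(t)$ and $t$ lie in $[0,1]$. Substituting
$H=t+f$ gives $\mu(2)+\mu(-2)=1/3+2\|f\|_2^2$. Together with
$p^2+\bar p^2=(1+\delta^2)/2$ and $\delta=2\int f$, this yields
\eqref{eq:kernels}.

The Cauchy--Schwarz inequality gives the first bound in \eqref{eq:cs}. It also
shows that $xyyx$ has probability at most $2\sqrt{\mu(2)\mu(-2)}$. Exchanging $F$
and $G$ gives the same bound for $yxxy$.
\end{proof}

\subsection{Tilted block laws}

\begin{definition}
For a block law $\mu$ and a real $\theta$, the \emph{tilted block law}
$\mu^\theta$ is the law proportional to $\mu(j)e^{j\theta}$.
\end{definition}

The inequalities \eqref{eq:cs} are unaffected by tilting. It is less obvious that
the inequality $\mu(\odd)\le1/3$ survives it.

\begin{lemma}\label{lem:key}
There is an absolute constant $c>0$ such that, for every block law $\mu$ and
every $\theta$,
\[
  \mu^\theta k_1\ge c\min(\theta^2,1).
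\]
In particular, $\mu^\theta(\odd)\le1/3$.
\end{lemma}

\begin{proof}
The case $\theta=0$ is \eqref{eq:kernels}. Exchanging $F$ and $G$ reflects $\mu$,
so we may assume $\theta>0$. Put
\[
  q=e^\theta,\quad a=\cosh\theta,\quad s=\sinh\theta,\quad
  v=pq+\bar p/q,\quad J=q\mu(1)+\mu(-1)/q .
\]
By \eqref{eq:law},
\begin{equation}\label{eq:E1}
  E_1:=\sum_jk_1(j)\mu(j)q^j=v^2-(a+2)J .
\end{equation}
We bound $J$ from above. Let $\omega(t)=q(1-t)+t/q$ and
$h(t)=\omega(t)H(t)-t/q$. Then
\[
  q(1-t)H^2+\frac{t(1-H)^2}{q}=\frac{h^2+t(1-t)}{\omega},
\]
and direct integration over $[0,1]$ gives
\[
  \int\frac1\omega=\frac\theta s,\qquad
  \int\frac h\omega=\frac{v-\theta/s}{2s},\qquad
  \int\frac{t(1-t)}\omega=\frac{a-\theta/s}{4s^2}.
\]
By the Cauchy--Schwarz inequality,
$\int h^2/\omega\ge(s/\theta)(\int h/\omega)^2$. Hence
\[
  q\mu(2)+\frac{\mu(-2)}q\ge\frac{(s/\theta)v^2-2v+a}{2s^2},
  \qquad\text{whereas}\qquad
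  qp^2+\frac{\bar p^2}q=\frac{av^2-2v+a}{2s^2}.
\]
By \eqref{eq:law}, $J$ is twice the difference of the two left-hand sides, so
$J\le v^2(a-s/\theta)/s^2$. Substituting this in \eqref{eq:E1}, we obtain
\[
  E_1\ge v^2d(\theta),\qquad
  d(\theta)=\frac{s(a+2)-\theta(2a+1)}{\theta s^2}
  =\frac1{\theta s^2}\sum_{i\ge2}\frac{(4^i-4i)\,\theta^{2i+1}}{(2i+1)!}.
\]
The function $d$ is positive. It is asymptotic to $\theta^2/15$ as $\theta\to0$
and to $1/\theta$ as $\theta\to\infty$.

It remains to normalize. The normalizing constant of $\mu^\theta$ is $E_1+3J$. By
\eqref{eq:law} we have $\mu(1)\le2p^2\le2v^2/q^2$ and
$\mu(-1)\le4p\bar p\le v^2$, so $J\le3v^2/q$. Therefore
\[
  \mu^\theta k_1=\frac{E_1}{E_1+3J}\ge\frac{d(\theta)}{d(\theta)+9e^{-\theta}} .
\]
The right-hand side is positive and continuous, has order $\theta^2$ near $0$,
and tends to $1$ at infinity.
\end{proof}

By \eqref{eq:kernels}, $k_1$ does not detect the mean of $f$. A small multiple of
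$k_2$ repairs this.

\begin{lemma}\label{lem:gain}
There are a rational $\beta\in(0,1/2]$ and a constant $C$ such that
$k=k_1+\beta k_2$ has the following property. For every tilted block law $\nu$
and every even function $\ell$,
\begin{equation}\label{eq:gain}
  \|\nu-\mu_0\|^2\le C\,\nu k,\qquad
  |\nu\ell-\mu_0\ell|\le C\max_j|\ell(j)|\;\nu k .
\end{equation}
If $\nu$ comes from a pair $F\ne G$, then $\nu k>0$.
\end{lemma}

\begin{proof}
Let $\nu=\mu^\theta$. For $|\theta|\ge1$ all the claims follow from
Lemma~\ref{lem:key} as soon as $\beta\le c/2$. Suppose $|\theta|\le1$, and put
$E_i(\theta)=\sum_jk_i(j)\mu(j)e^{j\theta}$. The normalizing constant of $\nu$
lies between $e^{-2}$ and $e^2$. Lemma~\ref{lem:key} thus gives
$\theta^2=O(E_1(\theta))$, and it also gives $E_1(2\theta)\ge0$. Taking a second
difference,
\[
  0\le E_1(0)=2E_1(\theta)-E_1(2\theta)+O(\theta^2)\le C_1E_1(\theta).
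\]
By Lemma~\ref{lem:block}, it follows that $\|f\|_2^2$ and $\|\mu-\mu_0\|^2$ are
$O(E_1(\theta)+\delta^2)$. Since $k_2$ and $\mu_0$ are even,
\[
  E_2(\theta)-\delta^2=\sum_jk_2(j)\mu(j)(e^{j\theta}-1)
  =O\bigl(|\theta|\,\|\mu-\mu_0\|+\theta^2\bigr).
\]
Consequently $|E_2(\theta)-\delta^2|\le\delta^2/2+C_2E_1(\theta)$. For
$\beta\le1/(2C_2)$ we get
\[
  E_1(\theta)+\beta E_2(\theta)\ge\bigl(E_1(\theta)+\beta\delta^2\bigr)/2 .
\]
On the other hand, each of $\|\nu-\mu_0\|^2$, $|\nu k_1|$, $|\nu k_2|$, and
$\|f\|_2^2$ is $O(E_1(\theta)+\delta^2)$. The lemma follows, since $1,k_1,k_2$
span the even functions.
\end{proof}

We fix this $k$ from now on. Note that $k(\pm1)=-2$ and that the other values of
$k$ lie in $[1/2,3/2]$.

\section{Groups and segments}

\subsection{A local limit theorem}

We need a standard fact (cf.\ \cite[Chapter VII]{Petrov}) in a uniform version.

\begin{lemma}\label{lem:llt}
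Fix $B,c>0$. Let $S$ be a sum of $K$ independent integer-valued variables bounded
by $B$ in absolute value, and suppose that $|\E e^{\ii tS}|\le e^{-cKt^2}$ for
$|t|\le\pi$. Then the variance $\sigma^2$ of $S$ lies between $2cK$ and $B^2K$,
and, as $K\to\infty$,
\[
  \P[S=j]=\frac1{\sqrt{2\pi}\,\sigma}
  \exp\Bigl(-\frac{(j-\E S)^2}{2\sigma^2}\Bigr)+o(K^{-1/2})
\]
uniformly in $j$ and in the laws of the summands.
\end{lemma}

\begin{proof}
The lower bound on $\sigma^2$ follows by letting $t\to0$. For $|t|\le K^{-2/5}$
the characteristic function of $S-\E S$ equals
$\exp(-\sigma^2t^2/2+O(K^{-1/5}))$. For $K^{-2/5}<|t|\le\pi$ both it and
$\exp(-\sigma^2t^2/2)$ are at most $\exp(-cK^{1/5})$ in modulus. Apply Fourier
inversion.
\end{proof}

To check the hypothesis we use the fact that the characteristic function $\phi$
of a law $\nu$ satisfies
\begin{equation}\label{eq:cf}
  1-|\phi(t)|^2=\sum_{j,l}\nu(j)\nu(l)\bigl(1-\cos(j-l)t\bigr).
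\end{equation}
In particular, let $\nu_0$ be a fixed law on a finite set of integers whose
differences have greatest common divisor $1$. Then there is $c>0$ such that
$|\phi(t)|\le e^{-ct^2}$ on $[-\pi,\pi]$ for every $\nu\ge\nu_0/2$.

\subsection{Groups}

Let $K$ be even. A \emph{group} consists of $K$ independent heights
$A_1,\dots,A_K$ with arbitrary block laws $\mu_1,\dots,\mu_K$. Put
\[
  S=\sum_iA_i,\qquad T=\sum_ik(A_i).
\]
Assuming $\P[S=0]>0$, let $\rho$ be the law of $T$ given $S=0$. Let $\rho_0$ be
this law when all $\mu_i=\mu_0$, let $b$ be the mean of $\rho_0$, and let
$b+\Delta$ be the mean of $\rho$.

\begin{lemma}\label{lem:group}
There are an even $K$ and a constant $C$ such that, for all block laws,
\[
  \|\rho-\rho_0\|\le C\Delta .
\]
If every $\mu_i$ has full support and some $\mu_i$ comes from a pair $F\ne G$,
then $\Delta>0$.
\end{lemma}

\begin{proof}
Mixing a little of $F$ into $G$ and a little of $G$ into $F$ produces a block law
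with full support. By continuity we may therefore assume that all $\mu_i$ have
full support. Tilting all of them by the same $\theta$ does not change $\rho$.
Choose $\theta$ so that $S$ has mean $0$ under the laws $\nu_i=\mu_i^\theta$, and
let $\P$ refer to these laws. Put
\[
  \eps_i=\nu_i-\mu_0,\qquad \Gamma=\sum_i\nu_ik .
\]
By Lemma~\ref{lem:gain}, the terms of $\Gamma$ are nonnegative,
\begin{equation}\label{eq:norms}
  \sum_i\|\eps_i\|^2=O(\Gamma),\qquad \sum_i\|\eps_i\|=O(\sqrt{K\Gamma}),
\end{equation}
and $\Gamma>0$ if some $\mu_i$ comes from a pair $F\ne G$. Implied constants are
absolute unless indicated otherwise. It suffices to prove, for some $K$, that
\begin{equation}\label{eq:two}
  \|\rho-\rho_0\|\le C_K\Gamma\qquad\text{and}\qquad\Delta\ge c_K\Gamma
\end{equation}
with $c_K>0$.

\smallskip\noindent\emph{A crude bound.}
We claim that
\begin{equation}\label{eq:crude}
  \P[S=0]\ge9^{-K}.
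\end{equation}
A tilted block law $\nu$ gives probability at least $2/3$ to the even heights,
and $\nu(0)\le4\max(\nu(2),\nu(-2))$ by \eqref{eq:cs}. Hence
$\max(\nu(2),\nu(-2))\ge1/9$. Some common tilt makes $2$ at least as likely as
$-2$ for half of the blocks and at most as likely for the other half. Under that
tilt, $S=0$ has probability at least $9^{-K}$. As a function of the common tilt,
the probability of $S=0$ is inversely proportional to the moment generating
function of $S$, so it is largest when $S$ has mean $0$. This proves
\eqref{eq:crude}.

\smallskip\noindent\emph{The first inequality in \eqref{eq:two}.}
For each $\tau$, the probability $\P[T=\tau,S=0]$ is multilinear in
$\nu_1,\dots,\nu_K$. Expand it at $(\mu_0,\dots,\mu_0)$. The linear term has the
form $\sum_i(\nu_i\ell-\mu_0\ell)$, where $\ell$ is even because $T$, $\mu_0$,
and the event $S=0$ are invariant under changing the signs of all the heights. By
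\eqref{eq:gain} this term is $O_K(\Gamma)$. So are the higher terms, by
\eqref{eq:norms}. Hence
$\P[T=\tau,S=0]-\rho_0(\tau)\P[S=0]=O_K(\Gamma)$, and it remains to divide by
$\P[S=0]$, using \eqref{eq:crude}.

\smallskip\noindent\emph{The second inequality in \eqref{eq:two}.}
Put $\phi(t)=\sum_j\mu_0(j)e^{\ii jt}$ and
$\psi(t)=\sum_jk(j)\mu_0(j)e^{\ii jt}$. These functions are real and even,
$|\phi(t)|\le e^{-ct^2}$, and $\psi(t)=O(t^2)$. All integrals in $t$ below are
over $[-\pi,\pi]$. By Lemma~\ref{lem:llt}, $\int\phi^K$ has order $K^{-1/2}$, so
\[
  b=K\int\psi\phi^{K-1}\Big/\int\phi^K=O(1).
\]
We distinguish three cases. They involve $\eta_1=100^{-8}$ and a small constant
$\eta$, which is chosen in Case~1. The number $K$ is chosen last.

\smallskip\noindent\emph{Case 1: $\Gamma\le\eta K$.}
For $\lambda\in[0,1]$, let $Q(\lambda)$ be the expectation of
$(T-b)\mathbf 1_{S=0}$ when each $A_i$ has law $\mu_0+\lambda\eps_i$. Then
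$Q(0)=0$ and $Q(1)=\Delta\,\P[S=0]$.

We have $Q'(0)=\sum_i(\nu_i\ell-\mu_0\ell)$, where
\[
  \ell(j)=\frac1{2\pi}\int\cos(jt)
  \bigl[(k(j)-b)\phi^{K-1}+(K-1)\psi\phi^{K-2}\bigr]\,dt .
\]
Replacing $\cos(jt)$ by $1$ changes this by $O(K^{-3/2})$. Thus $\ell$ is the sum
of $k\cdot(2\pi)^{-1}\int\phi^{K-1}$, a constant, and an even function of size
$O(K^{-3/2})$. By \eqref{eq:gain}, for large $K$,
\begin{equation}\label{eq:Q1}
  Q'(0)\ge c_1K^{-1/2}\,\Gamma
\end{equation}
with an absolute constant $c_1>0$.

Next we bound $Q''$. Put
\[
  e_i=\sum_j\eps_i(j)e^{\ii jt},\quad f_i=\sum_jk(j)\eps_i(j)e^{\ii jt},\quad
  \phi_i=\phi+\lambda e_i,\quad \psi_i=\psi+\lambda f_i .
\]
Then $Q=(2\pi)^{-1}\int I\,dt$, where
$I=\sum_i\psi_i\prod_{l\ne i}\phi_l-b\prod_l\phi_l$. If $\eta$ is small, then by
\eqref{eq:norms} at least half of the $\nu_i$ satisfy $\nu_i\ge\mu_0/2$.
Therefore any product of all but at most three of the $\phi_l$ has modulus at
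most $e^{-c_2Kt^2}$, with $c_2>0$ absolute. Primes will denote derivatives in
$\lambda$. For $|t|>1/4$, termwise differentiation and \eqref{eq:norms} give
\[
  I''=O\bigl(K^2\Gamma e^{-c_2K/16}\bigr).
\]

For $|t|\le1/4$ we have $|\phi_i-1|\le2|t|\le1/2$. We can thus write
$I=e^\Lambda D$, with $\Lambda=\sum_i\log\phi_i$ and
$D=\sum_i\psi_i/\phi_i-b$. Note that
\[
  e_i=O(|t|\,\|\eps_i\|),\qquad f_i=\nu_ik+O(|t|\,\|\eps_i\|)=O(\|\eps_i\|),
  \qquad \sum_ie_i=O\Bigl(t^2\sum_i\|\eps_i\|\Bigr).
\]
The last estimate is the place where $\E S=0$ is used. With
$\xi=1+\sqrt K|t|$, these estimates and \eqref{eq:norms} give
\begin{align*}
  \Lambda'&=\sum_i\frac{e_i}{\phi_i}=O\bigl(\xi^2\sqrt{\Gamma/K}\bigr),\qquad
  \Lambda''=-\sum_i\frac{e_i^2}{\phi_i^2}=O(\xi^2\Gamma/K),\\
  D&=O\bigl(\xi^2(1+\Gamma)\bigr),\qquad
  D'=\sum_i\Bigl(\frac{f_i}{\phi_i}-\frac{\psi_ie_i}{\phi_i^2}\Bigr)
     =O\bigl(\xi(\Gamma+\sqrt\Gamma)\bigr),\\
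  D''&=2\sum_i\Bigl(\frac{\psi_ie_i^2}{\phi_i^3}-\frac{f_ie_i}{\phi_i^2}\Bigr)
     =O\bigl(\xi\Gamma/\sqrt K\bigr).
\end{align*}
Since $\Gamma/K\le\eta\le1$,
\[
  I''=e^\Lambda\bigl[(\Lambda''+\Lambda'^2)D+2\Lambda'D'+D''\bigr]
     =O\bigl(e^{-c_2Kt^2}\xi^6(\sqrt\eta+K^{-1/2})\,\Gamma\bigr).
\]
Integrating over both ranges of $t$, we find
$Q''=O\bigl((\sqrt\eta+K^{-1/2})K^{-1/2}\Gamma\bigr)$ uniformly in $\lambda$.
Fix $\eta$ small enough. Then for all large $K$, Taylor's formula and
\eqref{eq:Q1} give $Q(1)\ge c_1K^{-1/2}\Gamma/2$, and $\Delta\ge Q(1)$.

\smallskip\noindent\emph{Case 2: $\Gamma>\eta K$ and
$\sum_i\nu_i(\odd)\ge\eta_1K$.}
By \eqref{eq:cs}, $\nu_i(0)+\nu_i(\pm2)\ge\nu_i(\pm1)$. Keeping only the terms
with $|j-l|=1$ in \eqref{eq:cf}, we see that the squared modulus of the
characteristic function of $\nu_i$ is at most $1-(1-\cos t)\nu_i(\odd)^2$. Since
$\sum_i\nu_i(\odd)^2\ge\eta_1^2K$, Lemma~\ref{lem:llt} applies, and $\P[S=0]$ has
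order $K^{-1/2}$. On the other hand, $\E T=\Gamma>\eta K$, so $\P[T<\Gamma/2]$ is
exponentially small in $K$ by Hoeffding's inequality \cite{Hoeffding63}. As
$T\ge-2K$ and $b=O(1)$, we obtain $\Delta\ge\Gamma/3$ for large $K$.

\smallskip\noindent\emph{Case 3: $\sum_i\nu_i(\odd)<\eta_1K$.}
Let $Y$ be the number of odd heights. Then $\E\eta_1^{-Y}\le e^K$, so
$\P[Y\ge K/8]\le(e/100)^K$. By \eqref{eq:crude}, the conditional probability of
this event given $S=0$ is at most $(9e/100)^K$, which tends to $0$. If $Y<K/8$,
then $T\ge3K/16$. Hence $\Delta\ge K/8\ge\Gamma/12$ for large $K$.
\end{proof}

\subsection{Segments}

We fix the $K$ of Lemma~\ref{lem:group}. That lemma compares means. To break ties
without a coin we need to compare the probabilities of an event, and for this we
add up the statistics of many groups. The principle that added noise can turn a
difference of means into stochastic dominance is known; see \cite{PST}.

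Consider $M$ independent groups, each conditioned on $S=0$, with statistics
$T_1,\dots,T_M$. Let $Z$ be the indicator of the event $T_1+\dots+T_M\ge Mb$. Let
$z$ be its probability when all the $KM$ block laws are $\mu_0$.

\begin{lemma}\label{lem:segment}
There is $M$ such that $0<z<1$ and $\P[Z=1]\ge z$ for all block laws. The
inequality is strict if all the block laws have full support and one of them
comes from a pair $F\ne G$.
\end{lemma}

\begin{proof}
Let $\rho_i$ be the law of $T_i$ and $b+\Delta_i$ its mean. The law $\rho_0$ is
nondegenerate, and its finite support consists of rationals and contains the
supports of all $\rho_i$. After an increasing affine change of scale we may
assume that it consists of integers whose differences have greatest common
divisor $1$. By Lemma~\ref{lem:group}, $\|\rho_i-\rho_0\|\le C\Delta_i$. By the
central limit theorem, $z\to1/2$ as $M\to\infty$. Constants in this proof may
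depend on $K$.

If $\sum_i\Delta_i\ge C_1\sqrt M$ with $C_1$ large, Chebyshev's inequality gives
$\P[Z=1]\ge3/4>z$.

Otherwise, start with $M$ copies of $\rho_0$ and replace them by
$\rho_1,\dots,\rho_M$, one at a time. At step $i$, let $W$ be the sum of the other
$M-1$ variables. Its mean is $Mb+O(\sqrt M)$, and all but $O(\sqrt M)$ of its
summands have laws at least $\rho_0/2$. By Lemma~\ref{lem:llt}, there is $a_i$ of
order $M^{-1/2}$ such that $\P[W=j]=a_i(1+o(1))$ for all integers $j$ within a
bounded distance of $Mb$. Thus, on the support of $\rho_0$,
\[
  \P[W+\tau\ge Mb]=\text{const}+a_i(\tau+o(1)).
\]
Step $i$ therefore changes $\P[Z=1]$ by
$a_i\bigl(\Delta_i+o(1)\|\rho_i-\rho_0\|\bigr)$. All the error terms are uniform,
so for large $M$ the change is at least $a_i\Delta_i/2$. The last claim follows
from the last claim of Lemma~\ref{lem:group}.
\end{proof}

\section{An alternative to the coin}

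Fix the $M$ of Lemma~\ref{lem:segment} and put $L=5KM/2$. A \emph{segment} of a
word is a run of $2L$ consecutive positions. We divide it into $KM$ quintuples.
The first four positions of a quintuple form a \emph{slot}, and the fifth serves
as a separator. The slots are divided into $M$ consecutive groups of $K$.

\begin{definition}
A segment is \emph{usable} if each of its slots holds a block and the heights add
up to $0$ in each of its groups. A value $u$ is \emph{interior} if
$L^2+L\le u\le mn-L^2-L$.
\end{definition}

Replacing a block of height $A$ by one of height $A'$ changes $U$ by $A-A'$. So
refilling the slots of a usable segment, in such a way that it stays usable, does
not change $U$.

\begin{lemma}\label{lem:reach}
Let $m,n\ge2L$. For every interior $u$, some word with $U=u$ has a usable
segment.
\end{lemma}

\begin{proof}
Let $w_0$ be the usable segment with $xyyx$ in every slot and with alternating
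separators. It has $L$ letters of each kind, so $0\le U(w_0)\le L^2$. Put
$m'=m-L\ge L$ and $n'=n-L\ge L$. Place $i$ letters $y$ and $m'-j$ letters $x$
before $w_0$, and the remaining letters after it. By rearranging the prefix we
can make $U-U(w_0)$ equal to any integer from $L(i+j)+ij$ to
$L(i+j)+ij+i(m'-j)$.

Take first $j=0$ and $i=1,\dots,n'$, and then $i=n'$ and $j=1,\dots,m'-1$.
Consecutive intervals overlap because $m',n'\ge L$. The first interval starts at
$L$, and the last ends at $mn-L^2-L$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $L$ such that, for all $m,n\ge2L$, there is a
tie-breaker $V$ with the following properties.
\begin{enumerate}
\item $V$ is at least as good as the coin: \eqref{eq:beat} holds for all $F$,
  $G$, $u$, and $\gamma$.
\item The inequality \eqref{eq:beat} is strict whenever $F$ and $G$ are distinct
  and equivalent, $u$ is interior, and $0<\gamma<1$.
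\item $V=V_-(w)+r\,(V_+(w)-V_-(w))$, where $V_-<V_+$ are functions of the word.
  If $\kappa\le m/n\le1/\kappa$, then for every $\gamma$
  \[
    \P_0[V_-\le\gamma<V_+]\le Ce^{-cN},
  \]
  where $C,c>0$ depend only on $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $u$, choose one of the $2L$ ways of tiling the positions $1,\dots,N$ by
adjacent segments, leaving fewer than $2L$ positions at each end. If $u$ is
interior, choose a tiling that includes the segment provided by
Lemma~\ref{lem:reach}. For words with $U=u$ we consider only the segments of this
tiling.

Put two words with $U=u$ in the same \emph{family} if they have the same usable
segments and agree outside the slots of those segments. A family then consists
of all the ways of refilling these slots so that the segments remain usable.

Let a word have $J$ usable segments, and let $Z_1,\dots,Z_J$ be the indicators of
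Lemma~\ref{lem:segment} computed from them, from left to right. Start with the
interval $[0,1]$. For $j=1,\dots,J$, cut the current interval in the ratio
$z:(1-z)$, and keep the left part if $Z_j=1$ and the right part if $Z_j=0$. Let
$[V_-,V_+]$ be the final interval, and define $V$ as in claim~3. Under $\P_0$,
given the family, the $Z_j$ are independent and equal $1$ with probability $z$.
So $V$ is uniform given the family, and it is a tie-breaker.

\smallskip\noindent\emph{Claim 1.}
Fix $(F,G)$. Condition on the family and on the values of all the observations
whose ranks lie outside the slots of its usable segments. Because of the
separators, each of these slots is now confined to an interval of its own. By
\eqref{eq:word}, the heights of the slots are distributed as independent
variables conditioned on the sum in each group being $0$. The law of each
variable is the block law of $F$ and $G$ conditioned on the corresponding
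interval. Hence the $Z_j$ are independent, and $z_j=\P[Z_j=1]\ge z$ by
Lemma~\ref{lem:segment}.

We show by induction on $J$ that, conditionally, $\P[V\le\gamma]\ge\gamma$. For
$J=0$ we have $V=r$. For $J>0$, let $V'$ be built from $Z_2,\dots,Z_J$ and $r$ in
the same way as $V$. Then $V=zV'$ if $Z_1=1$, and $V=z+(1-z)V'$ if $Z_1=0$. So
\begin{equation}\label{eq:induction}
  \P[V\le\gamma]\ge z_1\min\Bigl(\frac\gamma z,1\Bigr)
  +(1-z_1)\max\Bigl(\frac{\gamma-z}{1-z},0\Bigr)\ge\gamma .
\end{equation}
Averaging over the conditions compatible with $U=u$ gives \eqref{eq:beat}.

\smallskip\noindent\emph{Claim 2.}
The last inequality in \eqref{eq:induction} is strict if $z_1>z$ and
$0<\gamma<1$. For interior $u$ there is a family with $J\ge1$. Since $F$ and $G$
are equivalent, this family has positive probability, and the conditional law of
the outside observations is equivalent to a power of $F$ restricted to increasing
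tuples. Almost surely, all the block laws involved have full support. With
positive probability, the interval of the first slot of the first usable segment
carries so much of the mass of both $F$ and $G$ that their conditional
distributions on it differ. In that case $z_1>z$ by Lemma~\ref{lem:segment}.

\smallskip\noindent\emph{Claim 3.}
Put $\zeta=\max(z,1-z)<1$. Given the family, the null probability of
$V_-\le\gamma<V_+$ is the length of at most one of the final intervals, so it is
at most $\zeta^J$. It thus suffices to bound $\E_0\zeta^J$ for each of the $2L$
tilings.

The null law is that of independent letters, each equal to $x$ with probability
$m/N$, conditioned on an event of probability at least $1/(N+1)$. For independent
letters, the segments are usable independently of each other, each with
probability at least $\eta_2=(\kappa/2)^{2L}$. Therefore
\[
  \E_0\zeta^J\le(N+1)\bigl(1-\eta_2(1-\zeta)\bigr)^{N/(2L)-2}.\qedhere
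\]
\end{proof}

\begin{corollary}\label{cor:inadmissible}
Let $m,n\ge2L$. Let a test reject with probability $\Phi(U)$, where
$0<\Phi(u)<1$ for some interior $u$. Then there is a rank test of the same size
whose power is at least as large for every pair $(F,G)$, and larger for every pair
of distinct equivalent distributions.

In particular, there is an absolute constant $C$ such that the one-sided Wilcoxon
test of size $\alpha$ is inadmissible for every
\[
  \alpha\in\Bigl[C\big/\tbinom Nm,\ 1-C\big/\tbinom Nm\Bigr]
\]
that is not natural. This holds against any class of alternatives containing a
pair of distinct equivalent distributions, such as a normal shift.
\end{corollary}

\begin{proof}
Reject if $V\le\Phi(U)$, and sum \eqref{eq:beat} over $u$ with $\gamma=\Phi(u)$.
For the second part, note that the number of words with $U=u$, and also with
$U=mn-u$, is at most the number of partitions of the integer $u$. So the number
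of words whose value of $U$ is not interior is bounded by an absolute constant.
\end{proof}

The first part of the corollary covers the randomized two-sided test as well. The
theorem also carries over to Wilcoxon's one-sample test.

\begin{corollary}
Consider the signed-rank test of symmetry about $0$, based on $N$ independent
observations from a continuous distribution, with $N$ sufficiently large. There
is an absolute constant $C$ such that the test is inadmissible against the
asymmetric distributions whenever it randomizes at a value of the statistic
between $C$ and $N(N+1)/2-C$.
\end{corollary}

\begin{proof}
Given the number $m$ of positive observations, the absolute values of the
positive and of the negative observations form two independent samples. They have
a common distribution under the null hypothesis, and the signed-rank statistic is
$U+m(m+1)/2$. Use the tie-breaker of Theorem~\ref{thm:main} if
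$2L\le m\le N-2L$, and the coin otherwise. The size is unchanged, and the power
does not decrease anywhere.

For large $N$, the intervals of interior values for consecutive $m$, shifted by
$m(m+1)/2$, overlap and cover the stated range. So the power increases strictly
against, for example, a normal distribution with nonzero mean.
\end{proof}

\section{When the coin is not beaten}

A \emph{linear rank statistic} has the form $\sum_{i:\,w_i=x}a_i$, where the
scores $a_i$ are real numbers. The normal scores and van der Waerden statistics,
which serve as tie-breakers in \cite[Section~6]{GV}, are of this form.

\begin{proposition}\label{prop:linear}
Let $\alpha$ be a level that is not natural, with critical value $u$. Suppose
that the ties of $U$ are broken lexicographically by finitely many linear rank
statistics, not all constant on $[U=u]$, and then by the coin. The resulting test
of size $\alpha$ is less powerful than the randomized Wilcoxon test for some pair
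with $F\ge G$.
\end{proposition}

\begin{proof}
Let $h(w)$ be the rejection probability of the new test minus that of the
randomized Wilcoxon test. It is supported by $[U=u]$ and sums to $0$. Let $T_1$
be the first of the statistics that is not constant on $[U=u]$, and let $a_i$ be
its scores. For some threshold $\tau$, on $[U=u]$ we have $h>0$ where $T_1<\tau$
and $h<0$ where $T_1>\tau$. Hence $\sum_wh(w)T_1(w)<0$.

Let $G$ be uniform on $[0,1]$ and let $F$ have density $1+\eps g$, where $g$ is a
polynomial with $\int_0^1g=0$. Let $t_1<\dots<t_N$ be uniform order statistics.
By \eqref{eq:word}, which in this form is due to Hoeffding \cite{Hoeffding51},
\begin{equation}\label{eq:first}
  \binom Nm\P_{F,G}(w)=1+\eps\sum_{i:\,w_i=x}\E g(t_i)+O(\eps^2).
\end{equation}
Since $\E t_i^j$ is a polynomial of degree $j$ in $i$, there is a polynomial $g_0$
with $\int_0^1 g_0=0$ and $\E g_0(t_i)=a_i+\text{const}$. Take
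$g(t)=1/2-t+\eta g_0(t)$. For small $\eta>0$ we have $\int_0^tg\ge0$ on $[0,1]$,
so $F\ge G$. The term $1/2-t$ contributes to \eqref{eq:first} an affine function
of $U$, which is constant on the support of $h$. The difference in power is
therefore
\[
  \eps\eta\binom Nm^{-1}\sum_wh(w)T_1(w)+O(\eps^2),
\]
which is negative for small $\eps>0$.
\end{proof}

\begin{remark}\label{rem:natural}
Take $g(t)=1/2-t$ in \eqref{eq:first}. At a natural level, the one-sided Wilcoxon
test is the only rank test of its size that maximizes the slope of the power at
$\eps=0$; cf.\ \cite{Lehmann53}. So it is admissible among rank tests against the
alternatives $F\ge G$. In the range of Corollary~\ref{cor:inadmissible}, the test
is thus admissible among rank tests if and only if it does not randomize.
\end{remark}

One might suspect that Theorem~\ref{thm:main} holds for every rank statistic with
many ties. It does not. The \emph{runs test} \cite{WW} rejects when the word has
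few maximal runs of equal letters, and uses the coin at the critical number of
runs.

\begin{proposition}\label{prop:runs}
For all sample sizes and all levels, the randomized runs test is admissible among
rank tests against the alternatives $F\ne G$.
\end{proposition}

\begin{proof}
Take disjoint intervals $I_1<I_1'<I_2<I_2'<\dots<I_N<I_N'$. Let $F$ spread mass
$p_j$ uniformly over $I_j$, and let $G$ spread mass $q_j$ uniformly over $I_j'$.
Draw the probability vectors $(p_j)$ and $(q_j)$ independently and uniformly from
the simplex. Then all possible vectors of counts in the intervals are equally
likely.

The count vectors that produce a word $w$ correspond to the sequences
$1\le j_1\le\dots\le j_N\le N$ with $j_i<j_{i+1}$ whenever $w_iw_{i+1}=yx$. As in
the analysis of riffle shuffles \cite{BD}, there are $\binom{2N-1-d}N$ of them,
where $d$ is the number of occurrences of $yx$ in $w$. With the roles of $F$ and
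$G$ exchanged, $d$ is replaced by the number $d'$ of occurrences of $xy$. The
number of runs is $d+d'+1$, and $|d-d'|\le1$. Under the equal mixture of the two
priors, the probability of a word is therefore a strictly decreasing function of
its number of runs. By the Neyman--Pearson lemma, the runs test $\Phi$ is a most
powerful rank test against this mixture.

Suppose that a rank test $\Psi$ has no greater size and nowhere smaller power.
Then $\sum_w(\Psi(w)-\Phi(w))\P_{F,G}(w)$ is a polynomial in $(p_j)$ and $(q_j)$
that is nonnegative on the product of the two simplices and has mean $0$. So it
vanishes there. Being homogeneous in each of the two vectors, it is the zero
polynomial. Its coefficient of $\prod_{w_i=x}p_i\prod_{w_i=y}q_i$ is
$m!\,n!\,(\Psi(w)-\Phi(w))$, and hence $\Psi=\Phi$.
\end{proof}

\section{A summary}

For large samples, a coin is not the best way to break the ties of Wilcoxon's
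statistic. Theorem~\ref{thm:main} gives a tie-breaker that keeps the p-value
exact, loses power nowhere, and hardly ever randomizes. By
Corollary~\ref{cor:inadmissible} and Remark~\ref{rem:natural}, randomization is
precisely what makes the one-sided test inadmissible among rank tests, extreme
levels aside. Proposition~\ref{prop:linear} shows that the improvement cannot be
obtained from linear rank statistics, and Proposition~\ref{prop:runs} shows that
it depends on the statistic whose ties are being broken.

We have not determined the smallest sample sizes at which the coin can be beaten,
and the constant $L$ produced by our proof is far too large for applications. We
also make no claim about the admissibility of the nonrandomized test in the class
of all tests.

\appendix
\section{History of the problem}\label{app:history}

There are classical situations in which nothing improves on the coin. Tocher
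\cite{Tocher} showed that randomizing Fisher's exact test makes it optimal among
similar tests. There are also situations in which the coin can be removed without
changing anything: Dvoretzky, Wald, and Wolfowitz \cite{DWW} proved this for
finitely many nonatomic distributions. Neither result applies to the family of
all pairs $(F,G)$.

Breaking ties by a second statistic is an established way of improving a
\emph{conservative} test. The closest earlier work known to us is that of
Streitberg and R\"ohmel \cite{SR}, who obtained tests uniformly more powerful than
the nonrandomized Wilcoxon--Mann--Whitney test by using up more of the nominal
level. Gurevich and Vovk \cite{GV} placed such refinements in their theory of test
statistics with values in ordered sets. See \cite{FH} for refinements in the
two-sample binomial problem, and \cite{HR,CWFF} for recent work on reducing
discreteness and randomization. When the rejection region is enlarged, the gain in
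power is automatic. In this article the competitor already has size exactly
$\alpha$, and there is no unused level to spend.

Lehmann \cite{Lehmann53} studied the local optimality of Wilcoxon's test among
rank tests; for the optimality theory of rank tests and its gaps, see
\cite[Chapter~6]{LR}. Li \cite{Li} states that this test and several others are
admissible in a two-sample nonparametric problem. We have seen only the abstract
and bibliography of that paper, which suggest a model containing discrete
distributions. The unpublished note \cite{Note} describes the problem as
long-standing and announces an affirmative answer for samples without ties. By
Corollary~\ref{cor:inadmissible}, no affirmative answer can cover the randomized
test in the continuous model.

Among our tools, the use of a common exponential tilt to describe summands
conditioned on their sum is standard; see, e.g., \cite{DF}. We have not found the
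tilted inequality of Lemma~\ref{lem:key} in the literature.

\end{document}
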